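# Elicitation under severe uncertainty on a budget of two admissible acts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A budgeted decision rule returns at most $k$ acts. Applied repeatedly, it elicits beliefs: the decision maker picks her favourite among the returned acts, and the credal set shrinks accordingly. We show that returning only two E-admissible acts at a time is compatible with a nearly optimal worst-case number of rounds. Suppose that there are $m$ states, that rewards lie in $[0,1]$, and that the answers agree with some probability in the initial credal set. Then a deterministic rule reaches maximal regret $\varepsilon$ in $m\cdot\mathrm{polylog}(m/\varepsilon)$ rounds, for every credal set and every finite set of acts, without ever showing a rejected act again. For $\varepsilon\le 1/36$, any rule with budget $k$ needs $\Omega(m\log(1/\varepsilon)/\log k)$ rounds in the worst case. These bounds concern the number of rounds, not computing time.

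**Keywords:** Imprecise probabilities · Budgeted decision rules · Regret · Elicitation.

## 1 Introduction

Cautious decision rules such as maximality and E-admissibility may leave far more acts than a decision maker can inspect. Nakharutai, Destercke and Troffaes [11,12] therefore introduced *budgeted* rules, which return at most $k$ acts. They call such a rule *strongly consistent* with a cautious criterion if it only returns acts that are optimal for that criterion. Among possible applications, they point to uncertainty elicitation.

Elicitation is a natural use for these rules, because a single recommendation may need exponentially many acts to guarantee a small regret. One hopes instead to show a few acts, learn from the choice made among them, and repeat. But strong consistency seems to work against learning. As information accumulates, acts become suboptimal and may no longer be shown, however informative they would be. How many rounds does this restriction cost?

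Regret-based elicitation usually selects each question myopically [2,14]. If artificial acts may be shown, bisection needs a number of rounds that is nearly linear in the number $m$ of states [13]. The problem is harder when only available acts may be shown [15,16]. The best general bounds that we know of rest on the inference method of Kane et al. [10], as adapted to optimisation by Cohen-Addad et al. [6]. For a set $A$ of acts, they are of order $m\log|A|$ up to logarithms of $m/\varepsilon$, and so are quadratic in $m$ when $A$ is exponentially large. That method sorts samples of acts. It thus keeps showing acts that have already been rejected, and is not strongly consistent.

We prove that $m\cdot\mathrm{polylog}(m/\varepsilon)$ rounds suffice with a budget of two and strong consistency with E-admissibility, assuming rewards in $[0,1]$ and consistent answers. Up to the polylogarithmic factor, this is the worst-case cost of eliciting with arbitrary artificial pairs. The main step is a replacement for sorting: once the acts are approximately ordered, a nearly linear number of random pairs lets us discard half of them.

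Section 2 states the result. Section 3 proves the property of random pairs, and Section 4 builds the rule from it. Section 5 gives the lower bound.

## 2 Preliminaries and definitions

There are $m\ge2$ states, and $\Delta$ is the set of probability mass functions on them. A credal set is a non-empty closed convex set $\mathcal P\subseteq\Delta$. Acts are vectors in $[0,1]^m$, and $A$ is a finite non-empty set of acts. The expectation of $a$ under $q$ is $q\cdot a$, and $\overline{\mathbb E}(f)=\max_{q\in\mathcal P}q\cdot f$. The regret of $a$ under $q$ is
$$R_q(a)=\max_{a'\in A}q\cdot(a'-a).$$
An act $a\in A$ is *E-admissible* if $R_q(a)=0$ for some $q\in\mathcal P$. Such an act is also *maximal*, meaning that $\overline{\mathbb E}(a-a')\ge0$ for all $a'\in A$.

A *$k$-budgeted rule* maps $(\mathcal P,A)$ to a non-empty set $S\subseteq A$ with $|S|\le k$.

**Definition 1.** In a *round*, the set $S$ is shown and the decision maker chooses some $a\in S$. The other acts of $S$ are deleted from $A$, and $\mathcal P$ is replaced by
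$$\{q\in\mathcal P: q\cdot(a-a')\ge0\text{ for all }a'\in S\}.$$
The answers are *consistent* if the credal set never becomes empty.

Consistency holds if she maximises expectation under some member of the initial credal set, with ties broken arbitrarily. Deleting rejected acts does not change $R_q$ for $q$ in the updated credal set, so regret can always be measured against the initial acts.

**Theorem 1.** *For every $m\ge2$ and $0<\varepsilon\le1/2$, there is a deterministic $2$-budgeted rule, strongly consistent with E-admissibility and hence with maximality, with the following property. For every credal set, every finite non-empty $A\subseteq[0,1]^m$ and all consistent answers, after*
$$O\big(m\log^{32}(m/\varepsilon)\big)$$
*rounds it returns a single act $a$. Under the updated credal set, $\overline{\mathbb E}(a'-a)\le\varepsilon$ for every initial act $a'$.*

We have not tried to optimise the exponent. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. The parameter $L$ used below always exceeds a sufficiently large absolute constant.

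## 3 Discarding acts with random pairs

### 3.1 Definition

In this section we fix a list of acts $a_1,\dots,a_N$, thought of as a guess at their order from best to worst. We also fix $0<\omega\le1$ and $L$ such that
$$L\ge\ln(mN/\omega),\qquad N\ge mL^3.$$

A *harmonic pair* is a random pair $i<j$ with law $\pi(i,j)=1/(Z(j-i))$. With $H_{N-1}=\sum_{d<N}1/d$, the normalising constant is $Z=NH_{N-1}-N+1$, so $NH_{N-1}/2\le Z\le2NL$. In particular, a harmonic pair contains any given index with probability at most $4/N$. For a set $F$ of pairs, put
$$\deg_F(i)=\sum_{j:\{i,j\}\in F}\frac1{|i-j|},\qquad\text{so that}\qquad \sum_i\deg_F(i)\le4NL\,\pi(F).\tag{1}$$

**Definition 2.** A set $Q\subseteq\Delta$ *contradicts* a pair $i<j$ if $q\cdot(a_j-a_i)>\omega$ for some $q\in Q$. An index $i$ *covers* $j$ on $Q$ if, for every $q\in Q$,
$$q\cdot a_j\ge\max_l q\cdot a_l-\omega\quad\Longrightarrow\quad q\cdot(a_j-a_i)\le mL^4\omega.$$

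Thus little is lost by discarding a covered act, provided that we keep the act that covers it.

**Theorem 2.** *Draw $T=\lceil mL^{10}\rceil$ independent harmonic pairs. With probability at least $9/10$, the following holds simultaneously for all $Q\subseteq\Delta$: if $Q$ contradicts at most $T/L^3$ of the draws, then some index covers at least $N/2$ indices on $Q$.*

The difficulty is that an uncovered act may be optimal under a probability that contradicts only a tiny share of the pairs. We will show that such a probability yields contradicted pairs whose description is proportionally short. Combining many of these gives a large set of contradicted pairs with a short description, which the draws cannot avoid.

### 3.2 Two lemmas on leverage

Let $Y\subseteq\{1,\dots,N\}$, let $r_i\in[-1,1]^m$ for $i\in Y$, and let $n\ge1$. Put $\alpha=1/(100n)$ and
$$G(S)=\omega^2I+\sum_{i\in S}r_ir_i^\top.$$
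Call $S\subseteq Y$ *flat* if $r_i^\top G(S)^{-1}r_i\le\alpha$ for all $i\in S$. These quantities can only decrease as $S$ grows, so unions of flat sets are flat. The first lemma uses the determinant argument familiar from outlier removal [7] and online row sampling [5].

**Lemma 1.** *Let $D$ be the set of $i\in Y$ that belong to a flat subset of $Y\cap[1,i]$. Then $|Y\setminus D|\le200mLn$.*

*Proof.* Let $S_j$ be the largest flat subset of $Y\cap[1,j]$, and let $\Phi=\ln\det G$. If $S_j\subsetneq R\subseteq Y\cap[1,j]$, then some $i\in R$ has $r_i^\top G(R)^{-1}r_i>\alpha$, and necessarily $i\notin S_j$. Removing it lowers $\Phi$ by $-\ln(1-r_i^\top G(R)^{-1}r_i)>\alpha$. By induction,
$$\Phi(R)-\Phi(S_j)\ge\alpha|R\setminus S_j|.$$
Apply this with $R=S_{j+1}\setminus\{j+1\}$ for $j<N$, and with $R=Y$ for $j=N$. Every element of $Y\setminus D$ lies in one of the sets $R\setminus S_j$. Summing gives
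$$\alpha|Y\setminus D|\le\Phi(Y)-\Phi(\emptyset)\le m\ln(1+N/\omega^2)\le2mL.\qquad\square$$

The second lemma is an entropy estimate in the style of Bourgain, Lindenstrauss and Milman [4]. We prove it by a perceptron argument, as is done for covering numbers in [17].

**Lemma 2.** *Let $S$ be flat and non-empty, and let $\nu\ge0$. Put $\|z\|=\max_{i\in S}|z\cdot r_i|$ and*
$$\mathcal F=\Big\{q\in\Delta:\sum_{i\in S}|q\cdot r_i|\le n\nu\Big\}.$$
*(a) Every $q\in\mathcal F$ has $\|q\|\le\nu/100+\omega$.*

*(b) For $t\ge\omega$, the set $\mathcal F$ has a partition into $\exp(O(L^2+L\nu/t))$ parts of $\|\cdot\|$-diameter at most $t$.*

*Proof.* Write $G=G(S)$. By Cauchy–Schwarz,
$$\|q\|^2\le\alpha q^\top Gq\le\omega^2+\|q\|\nu/100,$$
which gives (a).

For (b), consider a subset of $\mathcal F$ of diameter at most $2u$, where $u\ge\omega$, and fix a point $q_0$ in it. For any of its points $q$, the vector $z=q-q_0$ satisfies $z^\top Gz\le2\omega^2+4un\nu$. While some $i\in S$ has $|z\cdot r_i|>u/2$, update
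$$z\leftarrow z-\operatorname{sign}(z\cdot r_i)\frac{u}{2\alpha}G^{-1}r_i.$$
Each update lowers $z^\top Gz$ by at least $u^2/(4\alpha)$, so there are $O(1+\nu/u)$ updates. Points that produce the same sequence of indices and signs are within distance $u$ of each other. The subset therefore splits into $\exp(O(L(1+\nu/u)))$ parts of diameter at most $u$.

The diameter of $\mathcal F$ is at most $2$. Applying this splitting at the $O(L)$ scales $u=\dots,4t,2t,t$ proves (b). $\square$

### 3.3 Proof of Theorem 2

Put $n=\lfloor N/(mL^3)\rfloor$ and $\beta=1/(100L)$. Divide the indices into $s=\lceil N/n\rceil\le3mL^3$ consecutive *blocks* of length $n$, of which the last may be shorter.

**Lemma 3.** *Suppose that no index covers at least $N/2$ indices on $Q$, and let $U$ be a set of at most $N/4$ indices. Then there is a set $F$ of pairs, all contradicted by $Q$, such that*
$$U'=\{i\notin U:\deg_F(i)\ge\beta/2\}$$
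*is non-empty. Moreover, $F$ can be reconstructed from the acts, the parameters, $U$ and $O(L^4|U'|/n)$ further bits, without knowledge of $Q$.*

*Proof. Step 1: nested sets.* Let $W=\lceil2L\rceil$ and $Y_0=\{1,\dots,N\}\setminus U$. Given $Y_w$, let $\bar a^w_B$ be the average of the acts indexed by $Y_w\cap B$, for each block $B$ that meets $Y_w$. Put $r_i^w=a_i-\bar a_B^w$ for $i\in Y_w\cap B$, and let $D_w\subseteq Y_w$ be the set given by Lemma 1 for these vectors. Obtain $Y_{w+1}$ from $D_w$ by two deletions.

1. Delete each $i$ for which some interval $[i,j]\subseteq[1,N]$ contains fewer than $\beta(j-i+1)$ elements of $D_w$.
2. Then empty each block in which fewer than $\beta n$ indices remain.

Working from left to right, the indices of the first deletion can be covered by disjoint intervals of the stated kind. There are thus at most $\beta N$ of them. The second deletion removes at most $\beta ns\le2\beta N$ indices. Hence
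$$|Y_w\setminus Y_{w+1}|\le200N/L^2+3\beta N\le4\beta N,$$
and $|Y_W|\ge3N/4-N/10$. None of these sets depends on $Q$.

*Step 2: a stable level.* Let $i_0=\min Y_W$. At least $N/2$ elements of $Y_W$ lie in later blocks, so one of them, $j_0$, is not covered by $i_0$. Choose $q\in Q$ witnessing this, and write $f(i)=q\cdot a_i$. Then
$$f(j_0)\ge\max f-\omega,\qquad f(j_0)-f(i_0)>mL^4\omega.\tag{2}$$
Let $J$ be the union of the blocks up to and including that of $j_0$. Define
$$\nu_w=\frac1n\sum_{i\in Y_w\cap J}|q\cdot r_i^w|+\sum_{B,B'}|q\cdot(\bar a_B^w-\bar a_{B'}^w)|,$$
where $B,B'$ are consecutive among the blocks that meet $Y_w\cap J$.

For $w<W$, the largest flat subset of $Y_w\cap J$ contains $D_w\cap J$. Lemma 2(a) gives
$$|q\cdot r_i^w|\le\nu_w/100+\omega\qquad(i\in D_w\cap J).\tag{3}$$
Any two values of $f$ on $D_w\cap J$ therefore differ by at most $1.02\nu_w+2\omega$. By (2), $\nu_w\ge mL^4\omega/2$ for $w<W$. Also $\nu_0\le2s$, and the ratio of these two bounds is less than $e^L<2^{W-1}$. Consequently some $w\le W-2$ has $\nu_{w+1}\ge\nu_w/2$.

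Fix this $w$, and write $\nu=\nu_w$ and $D=D_w\cap J$. Then $\omega\le\nu/100$, and values of $f$ on $D$ differ by at most $2\nu$.

*Step 3: many pairs are in the wrong order.* Let $B_1,\dots,B_p$ be the non-empty intersections of $Y_{w+1}\cap J$ with the blocks, in order. We have $p\ge2$, $j_0\in B_p$ and $\beta n\le|B_b|\le n$. Let $\mu_b$ be the average of $f$ on $B_b$. Let $V_b$ be the average of $|f(i)-f(j)|$ on $B_b\times B_{b+1}$, and put $V=\sum_{b<p}V_b$.

We have $|\mu_b-\mu_{b+1}|\le V_b$. The mean absolute deviation of $f$ on each of $B_b$ and $B_{b+1}$ is at most $2V_b$. Thus $\nu_{w+1}\le5V$, and $V\ge\nu/10$. On the other hand, (2) and (3) give
$$\mu_1-\mu_p\le\omega+f(j_0)-\mu_p\le\nu/50+3\omega\le\nu/20.$$
The signed differences telescope, so
$$\sum_{b<p}\ \operatorname*{avg}_{(i,j)\in B_b\times B_{b+1}}(f(j)-f(i))^+=\frac{V+\mu_p-\mu_1}{2}\ge\frac\nu{40}.$$
Differences below $\nu/(80s)$ contribute at most $\nu/80$. The others fall into $O(L)$ dyadic ranges. Hence there is a power of two $h\in[\nu/(160s),2\nu]$ such that
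$$\sum_{b<p}P_b=\Omega\Big(\frac{\nu}{hL}\Big),\tag{4}$$
where $P_b$ is the fraction of pairs in $B_b\times B_{b+1}$ with $f(j)-f(i)\ge h$. Note that $h\ge L\omega/960\ge64\omega$.

*Step 4: a short description.* We describe a function $g$ on $D$ with $|g-f|\le h/16$. First specify $w$, $J$, $h$ and $\lceil\nu/h\rceil$, using $O(L)$ bits.

Next, scan the block means $q\cdot\bar a_B^w$ in order. Record the first, and then each one that differs from the last recorded mean by more than $h/64$. A record consists of the block and its mean to within $h/64$. There are at most $1+64\nu/h$ records, each of $O(L)$ bits, and they determine all the means to within $h/32$.

Finally, apply Lemma 2(b) to the largest flat subset of $Y_w\cap J$, with $h\lceil\nu/h\rceil$ in place of $\nu$ and with $t=h/32$. Naming the part that contains $q$ determines every $q\cdot r_i^w$, $i\in D$, to within $h/32$. Adding the two approximations gives $g$, at a total cost of $O(L^2\nu/h)$ bits.

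Let
$$F=\{(i,j)\in D^2:i<j,\ g(j)-g(i)\ge3h/8\}.$$
Every pair in $F$ has $f(j)-f(i)\ge h/4>\omega$, so it is contradicted by $Q$. Conversely, $F$ contains every pair $i<j$ in $D$ with $f(j)-f(i)\ge h/2$.

*Step 5: counting $U'$.* Take $i<j$ in $Y_{w+1}\cap J$ with $f(j)-f(i)\ge h$. By Step 1, the interval $[i,j]$ contains at least $\beta(j-i+1)$ indices $l\in D$. For each of them, $(i,l)\in F$ or $(l,j)\in F$. Hence $\deg_F(i)+\deg_F(j)\ge\beta$, and so $i$ or $j$ belongs to $U'$.

It follows that $P_b\le|U'\cap(B_b\cup B_{b+1})|/(\beta n)$. By (4), $|U'|=\Omega(n\nu/(hL^2))$. So $U'$ is non-empty, and the description has $O(L^4|U'|/n)$ bits. $\square$

*Proof of Theorem 2.* Suppose that no index covers at least $N/2$ indices on $Q$. Start with $U=H=\emptyset$. Apply Lemma 3 repeatedly, adding $F$ to $H$ and $U'$ to $U$, until $|U|>N/4$.

Every pair of $H$ is contradicted by $Q$. Every $i\in U$ has $\deg_H(i)\ge\beta/2$, so (1) gives
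$$\pi(H)\ge\frac{\beta}{32L}=\frac1{3200L^2}.\tag{5}$$
The descriptions can be decoded in turn, since $U$ and $F$ determine $U'$. The sets $U'$ are disjoint, so $H$ is described by $O(L^4N/n)=O(mL^7)$ bits.

Thus $H$ belongs to a family of $\exp(O(mL^7))$ sets satisfying (5), and this family depends on neither $Q$ nor the draws. By the Chernoff bound, a given member receives at most $T/L^3$ draws with probability $\exp(-\Omega(mL^8))$. With probability at least $9/10$, every member therefore receives more than $T/L^3$ draws. On that event, every $Q$ as above contradicts more than $T/L^3$ draws. $\square$

## 4 A strongly consistent budgeted decision rule

We first give a randomised procedure. Its analysis allows the answers to depend on all past random choices, which will let us remove the randomness at the end.

### 4.1 Definition

For a large absolute constant $C$, set
$$L=C\ln^2(m/\varepsilon),\qquad\eta=e^{-L/2},\qquad\Lambda=4m^2,\qquad T=\lceil mL^{10}\rceil,$$
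$$\rho=\Lambda\eta,\qquad\omega_1=8\Lambda\rho,\qquad\omega_2=5\Lambda\omega_1,\qquad\omega=4\Lambda\omega_2.$$
Then $\omega\le1$, and $L\ge\ln(mN/\omega)$ whenever $N\le2/\eta$.

**Eligible acts.** Only *eligible* acts are shown. Initially all acts are eligible, and a rejected act ceases to be so. At the start and after each answer, we also prune the eligible acts one at a time, for as long as possible. An act is pruned if, for every $q\in\mathcal P$, some other eligible act is at least as good.

Every $q\in\mathcal P$ thus retains an optimal act that is eligible. After pruning, each eligible act is the best eligible act for some $q\in\mathcal P$, and is therefore E-admissible.

**A relaxed credal set.** Let $K$ be the set of $q\in\Delta$ such that $q\cdot(a-a')\ge-\eta$ whenever $a$ has been chosen over $a'$. It contains the current credal set. Let $c$ be its current centroid, and put
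$$d_K(a,a')=\max_{q\in K}|q\cdot(a-a')|.$$
Call an answer *informative* if it removes at least a fraction $e^{-2}$ of the volume of $K$. For any $p$ in the current credal set, $K$ contains $(1-\eta)p+\eta\Delta$. Its volume is therefore at least $\eta^{m-1}$ times that of $\Delta$, and
$$\text{at most }4mL\text{ answers are informative.}\tag{6}$$

**Lemma 4.** *Suppose that $d=d_K(a,a')\ge\rho$ and $c\cdot(a-a')\le d/\Lambda$. Then choosing $a$ over $a'$ is informative.*

*Proof.* We use two classical facts about a convex body of dimension $m-1$. Every halfspace containing its centroid contains at least a fraction $1/e$ of its volume [9]. Every linear function $\varphi$ on it satisfies $\max\varphi-\varphi(c)\le(m-1)(\varphi(c)-\min\varphi)$ [3].

Put $\varphi(q)=q\cdot(a-a')$ and $\gamma=d/\Lambda\ge\eta$. Either $\min_K\varphi=-d$ or $\max_K\varphi=d$. Using the second fact in the latter case, we find $q_0\in K$ with $\varphi(q_0)\le-d/(2m)=-2m\gamma$.

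Shrink $\{q\in K:\varphi(q)\le\gamma\}$ towards $q_0$ by the factor $1-1/m$. The image contains at least a fraction $e^{-1}(1-1/m)^{m-1}\ge e^{-2}$ of the volume of $K$. On this image $\varphi<-\gamma\le-\eta$, so the answer removes it. $\square$

The subroutine **Separate** repeatedly shows two eligible acts with $d_K(a,a')>\rho$ and $|c\cdot(a-a')|\le d_K(a,a')/\Lambda$, until there are none. All its answers are informative. When it stops, all eligible acts satisfy
$$d_K(a,a')\le\max\{\rho,\ \Lambda|c\cdot(a-a')|\}.\tag{7}$$

**Groups.** After a first call to Separate, partition the eligible acts by the value of $\lfloor c\cdot a/\eta\rfloor$. This gives at most $2/\eta$ *groups*. Their $d_K$-diameters are at most $\rho$, now and at all later times. Fix a representative of each group. A group is *live* if it still contains an eligible act. To *compare* two live groups, show an eligible act from each.

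**Algorithm 1.**

1. Call Separate and form the groups. Start with an empty shortlist.
2. While the number $N$ of remaining groups is at least $mL^3$:
   - (a) Repeat $T$ times: order the $N$ representatives by decreasing expectation under the current $c$, draw a harmonic pair, and compare its groups if both are live.
   - (b) Call Separate. List the representatives as $a_1,\dots,a_N$, by decreasing expectation under the resulting centroid $c_0$.
   - (c) Keeping this list fixed, repeat $T$ times: draw a harmonic pair, and compare its groups if both are live.
   - (d) If some $i$ covers at least $N/2$ indices on the current $\mathcal P$, add $a_i$ to the shortlist and discard the covered groups.
   - (e) Discard the groups that are not live.
3. Add the representatives of the remaining groups to the shortlist.
4. Select an act from the shortlist by the tournament described next.

Discarding a group does not affect the eligibility of its acts.

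### 4.2 Consistency and regret

A shortlisted act need not be eligible. The next lemma provides a substitute for it, which we call a *proxy*.

**Lemma 5.** *At any time, for every initial act $a$ there is an eligible act $b$ such that $R_q(b)\le(m+1)R_q(a)$ for all $q\in\mathcal P$.*

*Proof.* For each $q\in\mathcal P$, some eligible act is at least as good as $a$. By the minimax theorem, one mixture $\sum_i\lambda_ib_i$ of eligible acts is at least as good as $a$ for all $q\in\mathcal P$. By Carathéodory's theorem, it needs at most $m+1$ terms. Now $\sum_i\lambda_iR_q(b_i)\le R_q(a)$ and regrets are non-negative, so the act with the largest weight will do. $\square$

Each stage of the tournament pairs up the entries of the shortlist, with at most one bye. The pairs are treated in turn. Both entries are replaced by current proxies, these are shown if they are distinct, and the chosen (or common) act advances. The output is a proxy of the last entry.

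**Lemma 6.** *Algorithm 1 shows only E-admissible acts. When it stops, its output is E-admissible and has regret at most $\varepsilon$ under every $q$ in the final credal set.*

*Proof.* All acts shown or returned are eligible. Fix $q$ in the final credal set, and a $q$-optimal act that is eligible at the end. Its group has always been live, and the representative of that group has regret at most $\rho\le\omega$ under $q$. This representative was either shortlisted in step 3 or covered in step 2(d). In both cases, some shortlisted act has regret at most $\rho+mL^4\omega$ under $q$.

Step 2(d) adds at most $L$ acts, since each addition at least halves the number of groups. The shortlist therefore has at most $2mL^3$ entries. Each stage of the tournament multiplies the smallest regret under $q$ by at most $m+1$. The output has regret at most
$$(m+1)^{\log_2(2mL^3)+2}(\rho+mL^4\omega)=\exp\big(-L/2+O(\ln m\,\ln(mL))\big).$$
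The error term in the exponent is $O(\ln C\cdot\ln^2(m/\varepsilon))$, so this is at most $\varepsilon$ when $C$ is large enough. $\square$

### 4.3 Number of rounds

**Lemma 7.** *Conditionally on the past, each iteration of step 2 discards at least $N/L^5$ groups with probability at least $1/2$.*

*Proof.* We first note two consequences of a comparison in which the group with representative $a$ beats the group with representative $a'$. After the answer,
$$q\cdot(a'-a)\le3\rho\qquad\text{for all }q\in K.\tag{8}$$
Also, for $K$ and $c$ just before the answer, and any $d\ge\omega_1$,
$$d_K(a,a')\ge d\ \text{ and }\ c\cdot(a-a')\le\frac d{4\Lambda}\quad\Longrightarrow\quad\text{the answer is informative.}\tag{9}$$
Indeed, the acts actually shown are at distance at least $d-2\rho\ge d/2$. Their difference under $c$ is at most $d/(4\Lambda)+2\rho\le d/(2\Lambda)$, so Lemma 4 applies.

Call a time *early* if fewer than $N/L^5$ of the $N$ groups have ceased to be live. If the end of (c) is not early, step (e) discards enough groups.

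*Step (a) controls all of $K$.* Let $\Gamma\subseteq\Delta$ be a $\rho$-net for the $\ell_1$ distance, with $|\Gamma|\le(3/\rho)^m$. For $g\in\Gamma$, let $\xi_t(g)$ be the indicator that both groups in draw $t$ of (a) are live and that, under $g$, the later representative exceeds the earlier one by more than $\omega_1+\rho$. Let $v_t(g)$ be its conditional expectation given the past.

The process $\exp\sum_t(v_t(g)/2-\xi_t(g))$ is a supermartingale. By Markov's inequality and a union bound, with probability at least $9/10$,
$$\sum_tv_t(g)\le2\sum_t\xi_t(g)+2\ln(10|\Gamma|)\qquad\text{for all }g\in\Gamma.\tag{10}$$
Assume (10). Let $q$ belong to $K$ at the end of (a), and let $g$ be its nearest net point. If $\xi_t(g)=1$, then the later group won by (8), and the answer was informative by (9). Hence (6) and (10) give $\sum_tv_t(g)=O(mL)$.

*Every point of $K$ nearly agrees with the fixed list.* Suppose that the end of (b) is early, and take $q$ in the set $K$ at that time. Apply the last bound to both $q$ and $c_0$. For the order used at draw $t$ of (a), call a pair *bad* if either of the following holds:

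- it includes a group that is not live at that draw;
- its later representative exceeds the earlier one by more than $2\omega_1$ under $q$ or $c_0$.

For some $t$, the bad pairs have probability $O(L^{-5}+mL/T)=O(L^{-5})$. Fix this $t$. Call a group *exceptional* if its degree in the set of bad pairs is at least $1/2$, or if it is not live at the end of (b). By (1), there are $O(N/L^4)$ exceptional groups.

We now use a two-step argument from monotonicity testing [8]. Let two non-exceptional groups have positions $i<j$ in the order at draw $t$. Each forms a bad pair with fewer than $(j-i)/2$ positions in $[i,j]$, so some position in this interval forms a bad pair with neither. The later representative thus exceeds the earlier one by at most $4\omega_1$, under both $q$ and $c_0$.

Take non-exceptional representatives $a,a'$ with $c_0\cdot a\ge c_0\cdot a'$. If $a$ preceded $a'$ at draw $t$, then $q\cdot(a'-a)\le4\omega_1$. Otherwise $|c_0\cdot(a-a')|\le4\omega_1$. In that case, (7) applied to eligible members of the two groups gives
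$$d_K(a,a')\le\Lambda(4\omega_1+2\rho)+2\rho\le\omega_2.$$
For the list fixed in (b), we conclude that
$$\pi\{(i,j):q\cdot(a_j-a_i)>\omega_2\}=O(L^{-4})\qquad\text{for each }q\in K.\tag{11}$$

*Few draws in (c) are contradicted.* Suppose that the credal set at the end of (c) contradicts a draw $(i,j)$. If both groups were live at that draw, then $j$ won by (8), and $d_K(a_i,a_j)>\omega$. By (9), at least one of the following holds:

1. the answer was informative;
2. one of the two groups was not live at the draw;
3. the centroid just before the draw satisfied $c\cdot(a_j-a_i)>\omega_2$.

The first case occurs at most $4mL$ times. At an early draw, the other two have conditional probability $O(L^{-4})$, by the definition of early and by (11). By Markov's inequality, with probability at least $9/10$ they account for at most $T/(2L^3)$ early draws. In that event, if the end of (c) is early, at most $T/L^3$ draws are contradicted.

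Given the list, the draws of (c) are independent harmonic pairs, so the conclusion of Theorem 2 holds with probability at least $9/10$. It applies to the credal set at the end of (c), because it holds for all $Q$ at once. With probability at least $7/10$, therefore, either (d) discards at least half of the groups or the end of (c) is not early. $\square$

*Proof of Theorem 1.* There are initially at most $2/\eta$ groups. By Lemma 7, the expected number of iterations is $O(L^6)$. Each uses at most $2T$ rounds outside Separate. All calls to Separate together use at most $4mL$ rounds, and the tournament uses at most $2mL^3$. Against any consistent way of answering, the expected number of rounds is thus
$$O(mL^{16})=O\big(m\log^{32}(m/\varepsilon)\big).\tag{12}$$

It remains to remove the randomness and the memory. We use backward induction, as is standard against adaptive adversaries [1]. Call $(\mathcal P,A)$ *final* if some E-admissible act has regret at most $\varepsilon$ throughout $\mathcal P$. A non-final state has at least two E-admissible acts. Define $v=0$ on final states, and otherwise
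$$v(\mathcal P,A)=1+\min_S\ \max_{\text{consistent answers to }S}v(\mathcal P',A'),$$
where $S$ ranges over pairs of distinct E-admissible acts and $(\mathcal P',A')$ is the updated state. The recursion is well founded, since $|A|$ decreases.

A decision maker who always gives a maximising answer lets $v$ fall by at most one per round. By Lemma 6, she forces every run of Algorithm 1 to use at least $v(\mathcal P,A)$ rounds. Hence $v(\mathcal P,A)$ is bounded by (12).

The required rule returns a minimising pair in a non-final state, and an act witnessing finality in a final state. It is deterministic, depends only on $(\mathcal P,A)$ and $\varepsilon$, and stops within $v(\mathcal P,A)$ rounds. $\square$

The number of states can be replaced by the dimension of the credal set.

**Corollary 1.** *If the initial credal set has affine dimension $d\ge1$, the same rule stops after $O(d\log^{32}(2d/\varepsilon))$ rounds.*

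*Proof.* Let $p_0,\dots,p_d$ span a simplex of largest volume in $\mathcal P$. Every $p\in\mathcal P$ has barycentric coordinates $\lambda_i\in[-1,1]$, so $p'_i=(\lambda_i+1)/(d+2)$ defines a probability mass function. Replace each act $a$ by $a'\in[0,1]^{d+1}$, where
$$(2d+1)a'_i=d+(d+2)\,p_i\cdot a-\sum_jp_j\cdot a.$$
Then $p\cdot a=(2d+1)\,p'\cdot a'-d$. Keep one act for each image. Theorem 1, with $d+1$ states and accuracy $\varepsilon/(2d+1)$, gives a strategy for the original problem and hence the stated bound on $v$. $\square$

## 5 Lower bound

A standard counting argument shows that dropping strong consistency, or even allowing artificial acts, can save only a polylogarithmic factor in the worst case.

**Proposition 1.** *Let $k\ge2$, $0<\varepsilon\le1/36$ and $\mathcal P=\Delta$. There is a finite $A\subseteq[0,1]^m$ with the following property. Any strategy that shows at most $k$ arbitrary acts per round, and always ends with an act of $A$ of maximal regret at most $\varepsilon$, needs at least*
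$$\frac{\lfloor m/2\rfloor}{2}\cdot\frac{\ln(1/(18\varepsilon))}{\ln k}$$
*rounds for some consistent answers.*

*Proof.* Put $d=\lfloor m/2\rfloor$ and name $2d$ of the states $(i,\pm)$. For $z\in[-1,1]^d$, define
$$p_z(i,\pm)=\frac{1\pm z_i}{2d},\qquad a_z(i,\pm)=1-\frac{(1\mp z_i)^2}{4},$$
with value zero on any remaining state. Then $p_z\cdot(a_z-a_y)=\|z-y\|_2^2/(4d)$.

Let $A$ consist of the acts $a_z$ for a maximal set of points $z$ at mutual distance greater than $2\sqrt{d\varepsilon}$. A ball of radius $r$ in $\mathbb R^d$ has volume at most $(2\pi er^2/d)^{d/2}$, so $|A|\ge(18\varepsilon)^{-d/2}$.

If the answers follow $p_z$ for one of these points, the output must be $a_z$. Once its random choices are fixed, a strategy using at most $t$ rounds has at most $k^t$ outputs. Hence $k^t\ge|A|$. $\square$

## 6 Discussion and conclusion

With a single round, Proposition 1 requires a budget that is exponential in $m$. With repeated choices and consistent answers, Theorem 1 shows that a budget of two suffices, using nearly linearly many rounds and showing only E-admissible acts. For $\varepsilon\le1/36$, no budget polynomial in $m/\varepsilon$ improves the worst-case number of rounds by more than a polylogarithmic factor.

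The result determines the dependence on $m$ up to logarithms, but it is not yet a practical method. The logarithmic exponent is large, and the deterministic rule is defined by backward induction, with no claim of efficiency. We have not determined whether a strongly consistent rule can attain $O(m\log(1/\varepsilon)/\log k)$ rounds. Finally, the theorem concerns a positive regret $\varepsilon$, so it does not improve the bound of [6] for exact optimisation with arbitrary real weights.
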